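# Dynamic Content Caching with Waiting Costs under Renewal Requests: Single Content Optima and the Exact Range of Indexability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cache that answers a request for a dynamic content by serving a stale copy, fetching a fresh one, or letting the request wait. Koley and Singh solved the single content problem with a holding cost, and proved its indexability, for Poisson requests and linear costs. We solve it for every renewal request process of finite mean, every nondecreasing ageing cost that eventually exceeds the fetching cost, and every nondecreasing unbounded cost of the queue length. As in their model, a content is fetched and served only at its own request epochs. When copies can be evicted at any time and the ageing cost increases continuously and strictly from zero, we give a necessary and sufficient condition for indexability. The Poisson process turns out to be the only renewal process that is indexable for all costs. Finally, for independent contents and a cache of size $M$, we give a policy that needs no indices. Its cost exceeds the relaxed lower bound by $O(\sqrt{\kappa/M})$ times the optimal cost without a cache, where $\kappa$ is the ratio of the largest fetching cost to the smallest. The order $M^{-1/2}$ cannot be improved in the worst case.

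## I. Introduction

News pages, social feeds and product listings change at their servers while copies of them sit in edge caches. A cache must therefore weigh the staleness of its copies against the cost of refreshing them. Staleness is commonly measured by the age of version (AoV), the number of updates that a copy has missed [3]. A cache can also delay some requests so that one fetch answers several users.

Koley and Singh [1] model these choices as a restless multi-armed bandit (RMAB). Their main theorem gives the optimal policy for one content that pays a holding cost while it is cached. Indexability and the Whittle indices are derived from it. Their analysis needs Poisson requests and linear ageing and waiting costs.

Requests for a content often come in bursts, and the time since the last request then carries information. In this work we solve the single content problem for renewal requests and nonlinear costs. The two-phase form of the optimal policy survives, but indexability in general does not, and we determine exactly when it does. We then show how to meet the capacity constraint without indices.

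### A. Related Work

The closest works are [1] and its predecessor without waiting [2]. Abolhassani et al. [3], [4] obtain eviction timers for Poisson requests under relaxed capacity constraints. Liu et al. [5] allow general staleness costs for Bernoulli requests, without storage costs or waiting. Tripathi and Modiano [6] derive Whittle indices for nonlinear costs of age in a scheduling model. The batching part of our problem goes back to Ross [7].

For static contents, the role of the hazard rate of the requests is well understood. It determines optimal timers [8], bounds the hit rate of every causal policy [9], and describes large caches [10]. Our lower bound in Proposition 8 uses the argument of [9].

Whittle's policy [11] is asymptotically optimal under a global attractor condition, but not in general [12]. Hong et al. [13] avoid this condition by making the real arms follow simulated ones. Zhang et al. [14] use priorities among the arms to obtain an $O(N^{-1/2})$ gap per arm for $N$ heterogeneous arms, and [15] obtains a smaller gap for a class of weakly coupled problems. We borrow both simulation and priorities. The guarantees of [13], [14] concern finite state spaces and depend on synchronization or mixing times, whereas ours does not. A related rounding problem for reusable resources is studied in [16].

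We also use three standard tools: the reduction of a ratio objective to a scalar equation [17], monotone optimal stopping [18], and symmetrization with chaining [19].

### B. Our Contribution

The following results hold in the model of Section II.

1. We solve the single content problem over all history dependent policies (Theorem 2). The optimal cost is the root of one scalar equation. Theorem 2 of [1] is the case of Poisson requests and linear costs.
2. We characterize indexability when eviction is allowed at any time and the ageing cost increases continuously and strictly from zero (Theorem 4). For nonincreasing hazard rates, the test is a single inequality. Every non-Poisson renewal process fails the test for linear costs and slow enough updates (Corollary 5).
3. For Poisson requests, we prove indexability for all our costs. The indices are explicit when the ageing cost is continuous and eviction is allowed at any time (Theorem 6).
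4. We give a feasible policy whose gap to the relaxed bound is at most $145\sqrt{\kappa/M}$ times the cost without a cache (Theorem 7). An example with $\kappa=1$ shows that the order in $M$ is tight (Proposition 8).

## II. System Model

A server hosts $N$ contents, and the local cache can hold $M$ of them. We drop the content index $n$ when only one content is involved.

*Content requests.* The requests for different contents form independent stationary renewal processes. An inter-request time $X$ of a content has law $F$ on $(0,\infty)$ and finite mean $1/r$. We write $\bar F=1-F$. Let $T_1<T_2<\cdots$ be the requests that follow a request at time $0$, and let $U(t)=\mathbb E\,\#\{i:T_i\le t\}$. The cache and the queues start empty. The cache knows when each content was last requested.

*Actions.* At a request for a content, the cache does one of three things:

- It serves all pending requests for that content from its copy, if it has one.
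- It fetches the content and serves them all. It may then store the new copy.
- It lets them wait.

A copy may be evicted at any time. A request that arrives at the moment of an eviction is handled first.

*Costs.* All costs may depend on the content.

- A fetch costs $c_f>0$.
- Serving a copy fetched $\tau$ time units ago costs $a(\tau)$ per request. The function $a$ is finite, nonnegative and nondecreasing, and $\sup a>c_f$.
- While $q$ requests wait, they cost $w(q)$ per unit time. The function $w$ is finite, nondecreasing and unbounded, and $w(0)=0$.

For example, suppose that unobserved updates occur as an independent Poisson process of rate $\lambda$, and that an AoV of $v$ costs $\varphi(v)$. Then $a(\tau)=\mathbb E\,\varphi(\mathrm{Poisson}(\lambda\tau))$. The model of [1] has exponential $F$ and the *linear costs* $a(\tau)=c_a\lambda\tau$ and $w(q)=c_wq$.

### A. The Optimal Content Caching and Delivery Problem

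A policy may use the whole past and may randomize. It is *feasible* if it never holds more than $M$ copies. Its average cost is

$$J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi[\text{cost incurred in }[0,T]].$$

Let $J^*$ be the infimum over feasible policies. Evicting only when space is needed, as in [1], leaves $J^*$ unchanged, because an unwanted copy can be ignored until then.

## III. Infinite Caching Capacity

Without a capacity constraint the contents decouple. Our method is to credit the cache with an amount $\eta$ per request, and to find the $\eta$ at which it breaks even between two fetches.

Collecting a batch of $k$ requests has expected waiting cost $B(k)=\frac1r\sum_{j=1}^{k-1}w(j)$. The best gain from a batch is

$$G(\eta)=\max_{k\ge1}\{k\eta-B(k)\}.$$

For $\eta\ge0$ we have $G(\eta)=\sum_{j\ge0}(\eta-w(j)/r)^+$, and the maximum is attained at

$$K(\eta)=\min\{k\ge1:w(k)>r\eta\}.$$

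The function $G$ is continuous and strictly increasing, with inverse $G^{-1}(z)=\min_{k\ge1}(z+B(k))/k$. Put $\hat\eta=G^{-1}(c_f)\le c_f$. This is the optimal cost per request when nothing is cached.

The reward available from a copy of age $\tau$ is

$$g_\eta(\tau)=(\eta-a(\tau))^+.$$

It vanishes beyond $\tilde\tau(\eta)=\inf\{\tau:a(\tau)>\eta\}$, which is finite for $\eta\le c_f$.

**Theorem 1.** *Let $\eta^*$ be the unique root in $(0,\hat\eta]$ of*

$$G(\eta)+\int_{(0,\infty)} g_\eta\,dU=c_f. \tag{1}$$

*It is optimal to serve the copy while $a(\tau)\le\eta^*$, and afterwards to fetch when $K(\eta^*)$ requests are pending. The optimal cost is $r\eta^*$.*

*Proof.* See Appendix B. ∎

## IV. Finite Caching Capacity

Following [11] and [1], we replace the capacity constraint by a holding cost $C\ge0$ per cached copy and unit time. Let $\theta_n(C)$ be the optimal average cost of content $n$ when it pays this cost. The relaxed bound is

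$$V(M)=\sup_{C\ge0}\Big\{\sum_n\theta_n(C)-CM\Big\}.$$

### A. Single content problem with holding cost

Once storage has a price, the permitted eviction times matter. Unless stated otherwise we use *free eviction*, which permits all times.

To cover [1] exactly, we also treat *clocked eviction* for Poisson requests. Here a copy can be evicted only at its own requests and at the ticks of an independent Poisson clock. These two streams have total rate $\beta\ge r$. In [1] the ticks are the requests for the other contents.

Suppose that a copy has age $\tau$ and that the last request came $x\le\tau$ time units ago, where $F(x)<1$. For $0\le\eta\le c_f$, define

$$u_{\eta,C}(\tau,x)=\sup_\sigma\ \mathbb E_x\Big[\sum_{i:\,T_i\le\sigma}g_\eta(\tau+T_i)-C\sigma\Big]. \tag{2}$$

Under $\mathbb E_x$, the time $T_1$ has the law of $X-x$ given $X>x$. The supremum is over permitted stopping times of finite mean, including $\sigma=0$. The value of a fresh copy is $H(\eta,C)=u_{\eta,C}(0,0)$.

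**Theorem 2.** *Assume free eviction, or Poisson requests with clocked eviction. For each $C\ge0$, the equation*

$$G(\eta)+H(\eta,C)=c_f \tag{3}$$

*has a unique root $\eta(C)\in(0,\hat\eta]$, and $\theta(C)=r\eta(C)$. Write $u_C=u_{\eta(C),C}$. The following policy $\pi_C$ is optimal.*

1. *If a request finds a copy with $a(\tau)\le\eta(C)$, serve that copy.*
2. *At any other request, fetch if at least $K(\eta(C))$ requests are pending, counting the new one. Otherwise wait.*
3. *Evict a copy at the first permitted time at which $u_C(\tau,x)=0$. This may be immediately after it is fetched.*

*The function $\theta$ is nondecreasing, concave and $1$-Lipschitz.*

*Proof.* See Appendix B. ∎

The next lemma solves the eviction problem (2). We abbreviate $g=g_\eta$, $u=u_{\eta,C}$ and $\tilde\tau=\tilde\tau(\eta)$.

**Lemma 3.** *In both settings of Theorem 2, stopping at the first permitted time with $u=0$ attains (2).*

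*(a) Under free eviction, $v(\tau)=u(\tau,0)$ is the unique bounded nonnegative Borel function that vanishes on $[\tilde\tau,\infty)$ and satisfies*

$$v(\tau)=\max_{y\ge0}\mathbb E\big[(g+v)(\tau+X)\mathbf 1\{X\le y\}-C\min(X,y)\big]. \tag{4}$$

*The optimal rule sets a timer after each request, equal to the smallest maximizer in (4).*

*(b) For Poisson requests, let $f_\eta(\tau)=\mathbb E\,g(\tau+Z)$, where $Z\sim\mathrm{Exp}(\beta)$ under clocked eviction and $Z=0$ under free eviction. Let $\bar\tau=\inf\{\tau\ge0:rf_\eta(\tau)\le C\}$. Then $u(\tau,x)>0$ if and only if $\tau<\bar\tau$, and*

$$H(\eta,C)=\int_0^{\bar\tau}(rg(t)-C)\,dt. \tag{5}$$

*Proof.* See Appendix A. ∎

**Remark 1 (The linear Poisson case).** Take linear costs, clocked eviction and $r=p\beta$. Write $\eta(C)=c_a\lambda\tilde\tau$ and $K(\eta(C))=\bar Q+1$, so that $\bar Q=\lfloor p\beta c_a\lambda\tilde\tau/c_w\rfloor$. If $\bar\tau>0$, then $rf_\eta(\bar\tau)=C$ and (3) become

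$$\beta(\tilde\tau-\bar\tau)+e^{-\beta(\tilde\tau-\bar\tau)}-1=\frac{C}{pc_a\lambda},$$

$$p\beta c_a\lambda\Big(\tilde\tau\bar\tau-\frac{\bar\tau^2}2\Big)-C\bar\tau+(\bar Q+1)c_a\lambda\tilde\tau-\frac{c_w\bar Q(\bar Q+1)}{2p\beta}=c_f.$$

These are the equations of [1, Theorem 2], with $\bar Q$ as in its proof. Caching stops at $C=rf_{\hat\eta}(0)$, which is the threshold $I$ of that theorem.

### B. Indexability and Whittle indices

Decisions are needed in three kinds of states.

- (i) A copy of age $\tau$ is cached, the queue is empty, and the last request came $x\le\tau$ time units ago.
- (ii) A copy of age $\tau$ is cached, and a request has just arrived at an empty queue.
- (iii) No copy is cached, and a request has just raised the queue length to $q$.

As in [1], the *passive set* $\mathcal P(C)$ consists of the states in which $\pi_C$ leaves the content uncached. The content is *indexable* if $\mathcal P(C)$ is nondecreasing in $C$. The *Whittle index* of a state is then the least $C$ at which it is passive.

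Raising $C$ has two effects. Keeping a copy costs more, but $\eta(C)$ also rises, so each hit saves more. The next theorem says when the second effect can reverse a decision to evict.

**Theorem 4.** *Assume free eviction. Let $a$ be continuous and strictly increasing with $a(0)=0$, and put $\tau^*=a^{-1}(\eta(0))$. The content is indexable if and only if, for every $C>0$,*

$$\big(\eta(C)-a(\max\{x,\tau^*\})\big)^+F(dx)\ \le\ C\,\bar F(x)\,dx \tag{6}$$

*as measures on $(0,\infty)$. If (6) fails, there is a state in which evicting is strictly optimal at one positive holding cost and keeping is strictly optimal at a larger one.*

*Proof.* See Appendix C. ∎

**Corollary 5.** *Assume the setting of Theorem 4.*

*(a) Suppose that $F$ has a nonincreasing hazard rate $h$. The content is indexable if and only if*

$$h(0+)\,\tau^*\le U(\tau^*)+K(\eta(0)). \tag{7}$$

*(b) Suppose that $F$ is not exponential, and fix $c_a,c_f,c_w>0$. With linear costs, the content fails to be indexable for all sufficiently small $\lambda>0$.*

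*Proof.* See Appendix D. ∎

Together with part (b), the following theorem shows that the Poisson process is the only renewal process that is indexable for all costs.

**Theorem 6.** *With Poisson requests, the content is indexable under both eviction conventions, for all costs of Section II.*

*Suppose also that $a$ is continuous, and put $\eta_q=\min\{w(q)/r,\hat\eta\}$. The indices of states (i) and (iii) are*

$$W(\tau)=\min\{C\ge0:rf_{\eta(C)}(\tau)\le C\},\qquad W_q=\min\{C\ge0:\eta(C)\ge\eta_q\}.$$

*Under free eviction they equal*

$$W(\tau)=r\left[\min_{k\ge1}\frac{c_f+B(k)-r\int_0^\tau(a(\tau)-a(t))\,dt}{k}-a(\tau)\right]^+,$$

$$W_q=\sup_{t>0}\frac1t\Big[r\int_0^t(\eta_q-a(y))\,dy+G(\eta_q)-c_f\Big]^+.$$

*Proof.* See Appendix E. ∎

### C. Content caching and delivery policy

By Corollary 5, the Whittle index policy may be undefined. We therefore build a feasible policy directly from the policies $\pi_C$ with free eviction. Let $c_{\max}$ and $c_{\min}$ be the largest and smallest fetching costs, and define

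$$\hat V=\sum_nr_n\hat\eta_n,\qquad \kappa=\frac{c_{\max}}{c_{\min}},\qquad D=\frac{c_{\max}M}{2\hat V}.$$

Thus $\hat V$ is the optimal cost without a cache.

*Prices.* Let $m(C)$ be the mean number of cached copies when every content uses $\pi_C$. If $m(0)\le M$, give every content the price $0$.

Otherwise, note that $Cm(C)\le\sum_n\theta_n(C)\le\hat V$. Bisection on $[0,\hat V/M]$ therefore finds $C_1<C_2$ with

$$m(C_1)>M\ge m(C_2),\qquad C_2-C_1\le\hat V/M^{3/2}.$$

Choose $\rho$ with $\rho\, m(C_1)+(1-\rho)m(C_2)=M$. Once and independently, give each content the price $C_1$ with probability $\rho$, and $C_2$ otherwise.

*Shadows.* For each content, simulate $\pi_C$ at its price on its real requests, ignoring the capacity constraint. Start this *shadow* in steady state (see Appendix F). Let $O_n(t)=1$ if shadow $n$ holds a copy after the actions at time $t$, and $O_n(t)=0$ otherwise.

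*Real actions.* Divide time into frames of length $D$. At the start of each frame, draw independent uniform marks $\xi_n\in[0,1]$. Each content is either *following* or *suspended*.

1. A following content takes the actions of its shadow, including evictions.
2. A following content $n$ is suspended as soon as $O_n(t)=1$ and at least $M$ contents $j$ have $O_j(t)=1$ and $\xi_j>\xi_n$. Its copy is discarded.
3. For the rest of that frame it stores nothing, and it fetches whenever $K_n(\hat\eta_n)$ requests are pending.
4. At its first request after that frame, it fetches and resumes following. It stores the new copy if $O_n(t)=1$, subject to rule 2.

Every content begins with rule 4 at its first request.

**Theorem 7.** *For every instance of Section II and every $M\ge1$, this policy $\pi$ is feasible, and*

$$V(M)\le J^*\le J(\pi)\le V(M)+145\sqrt{\kappa/M}\;\hat V.$$

*Proof.* See Appendix F. ∎

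**Remark 2 (Asymptotic optimality).** Let $M$ grow in proportion to $N$, with $\kappa$ and the products $r_nc_f^n$ bounded. Then $\hat V=O(N)$, so the optimality gap per content is $O(N^{-1/2})$. The contents may all differ, and none of them needs to be indexable. We have not tried to optimize the constant $145$.

**Proposition 8.** *For every $M\ge1$, there are $2M$ identical contents with linear costs and a nonincreasing hazard rate for which*

$$J^*\ge V(M)+\frac{\hat V}{24\sqrt M}.$$

*Proof.* See Appendix G. ∎

## V. Examples

### A. Weibull and gamma requests

If the shape parameter is below one, these laws have a decreasing hazard rate with $h(0+)=\infty$. By (7), such a content is not indexable for any costs allowed in Theorem 4.

### B. Effect of the update rate

Let $F$ be the equal mixture of the exponential laws with rates $1$ and $3$. Its squared coefficient of variation is $3/2$, so the requests are only mildly bursty. Here $h(0+)=2$, $r=3/2$, and $U(t)=3t/2+(1-e^{-2t})/4$. Condition (7) becomes

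$$\frac{\tau^*}2-\frac{1-e^{-2\tau^*}}4\le K(\eta(0)).$$

Take the costs used in the experiments of [1]: $c_a=0.1$, $c_f=1$, $c_w=0.01$ and $\lambda=0.01$. Evaluating (1) gives $34<\tau^*<35$ and $K(\eta(0))=6$. The left side exceeds $16$, so the content is not indexable.

With $\lambda=1$ instead, $1<\tau^*<1.1$. The left side is then below $1$, and the content is indexable.

## VI. Conclusion

We solved the single content caching problem with waiting for renewal requests and monotone costs (Theorem 2). Under free eviction and regular ageing costs, we characterized its indexability (Theorem 4), which holds for all costs only when requests are Poisson. For independent contents, we gave a feasible policy whose gap to the relaxed bound has the best worst-case order in $M$ (Theorem 7 and Proposition 8).

We leave two questions open. The first is whether the factor $\sqrt\kappa$ can be removed. The second is what happens when contents may be fetched or served between their requests.

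## Appendix

Throughout, we account for waiting in advance: a request that leaves $q$ requests waiting is *charged* $w(q)/r$. The queue stays constant until the next request for that content. The time to that request has mean $1/r$ and is independent of the past, so the charges have the same expectation as the waiting costs they replace.

We write $A(t)$ for the number of requests for the content in $(0,t]$.

### A. Proof of Lemma 3

**(a)** Consider the bounded nonnegative Borel functions that vanish on $[\tilde\tau,\infty)$, with the complete metric $\sup_\tau e^\tau|v(\tau)-v'(\tau)|$.

As a function of $y$, the expectation in (4) is a right-continuous nondecreasing function minus a continuous one. It is therefore upper semicontinuous. Its first part is constant for $y\ge(\tilde\tau-\tau)^+$, so it has a smallest maximizer $y(\tau)\le(\tilde\tau-\tau)^+$. By right-continuity, its supremum over any $[0,z]$ can be taken over $z$ and the rationals. Hence both the maximum and $y(\tau)$ are Borel in $\tau$.

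The right side of (4) thus maps our space to itself. It is a contraction with modulus $\mathbb Ee^{-X}<1$, so it has a unique fixed point $v$.

After conditioning on any independent randomization, a stopping time amounts to a timer chosen at each request from the past. Starting from $(\tau,0)$, equation (4) shows that

$$\sum_{j\le i:\,T_j\le\sigma}g(\tau+T_j)-C\min(\sigma,T_i)+v(\tau+T_i)\mathbf 1\{T_i\le\sigma\}$$

is a supermartingale in $i\ge0$, where $T_0=0$. It is a martingale for the timers $y(\cdot)$.

No reward arrives after age $\tilde\tau$, so we may assume $\sigma\le(\tilde\tau-\tau)^+$. The sequence is then dominated by an integrable variable, and its last term eventually vanishes. Letting $i\to\infty$ gives $u(\tau,0)=v(\tau)$ and shows that the timers are optimal. In the same way, $u(\tau,x)$ is the right side of (4) with $X$ replaced by the residual time.

Finally, extending a timer from $y$ to $y'$ changes the expectation in (4) by $\bar F(y)$ times the value of the timer $y'-y$ in state $(\tau+y,y)$. So, in the absence of a new request, $u(\tau+y,y)$ is positive for $y<y(\tau)$ and zero at $y=y(\tau)$. The same holds for the first timer from any state $(\tau,x)$.

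**(b)** Under free eviction, the objective in (2) equals $\mathbb E\int_0^\sigma(rg(\tau+t)-C)\,dt$. The integrand is positive before age $\bar\tau$ and nonpositive after it, which proves the claims.

Under clocked eviction, write $f=f_\eta$. Keeping the copy from a permitted time at age $\tau$ until the next permitted time gains $(rf(\tau)-C)/\beta$ in expectation. This is continuous and nonincreasing in $\tau$, so it is optimal to continue exactly while $\tau<\bar\tau$.

If $\bar\tau=0$, then $H=0$. Otherwise $rf(\bar\tau)=C$, and summing over the permitted times gives

$$H=\frac{rf(0)-C}{\beta}+\int_0^{\bar\tau}(rf(t)-C)\,dt.$$

Since $f'=\beta(f-g)$ almost everywhere, $\int_0^{\bar\tau}rf=\int_0^{\bar\tau}rg+(C-rf(0))/\beta$. This gives (5). ∎

### B. Proofs of Theorems 1 and 2

**The root.** On $[0,c_f]$, the function $H(\cdot,C)$ is nonnegative, nondecreasing and Lipschitz with constant $U(\tilde\tau(c_f))$. So $G+H$ is continuous and strictly increasing. It equals $0$ at $\eta=0$ and is at least $c_f$ at $\hat\eta$. This gives the unique root, which we denote by $\eta$.

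**Lower bound.** Fix a policy and a horizon $T$. Replace $w$ by $\bar w=\min(w,r\eta)$, which can only lower the cost.

Let $T'$ be the first request after $T$. Force a fetch at $T'$ and stop there. This adds at most $c_f+(C+r\eta)(T'-T)\mathbf 1\{A(T)\ge1\}$ to the cost. By stationarity,

$$\mathbb E\big[(T'-T)\mathbf 1\{A(T)\ge1\}\big]=r\int_0^T\mathbb E(X-t)^+dt=o(T). \tag{8}$$

The requests up to $T'$ now split into cycles, each ending with a fetch. Define the *gain* of a cycle as $\eta$ times its number of requests, minus its costs, with waiting charged in advance.

Consider a cycle that starts at a fetch, and let $\sigma$ be the time for which that copy is held. Suppose the closing fetch serves $k$ requests. These are the last $k$ requests of the cycle, and the first $k-1$ of them leave queues of lengths $1,\dots,k-1$. Their credits minus their charges equal

$$k\eta-\frac1r\sum_{j=1}^{k-1}\bar w(j)=\sum_{j=0}^{k-1}\Big(\eta-\frac{w(j)}r\Big)^+\le G(\eta).$$

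Every other request of the cycle is served from the copy, possibly after waiting. It therefore arrives at an age $T_i\le\sigma$ and pays at least $a(T_i)$. Hence, on every sample path,

$$\text{gain}\le\sum_{i:\,T_i\le\sigma}g_\eta(T_i)-C\sigma+G(\eta)-c_f. \tag{9}$$

Given the past at the opening fetch, the requests form a fresh renewal process and $\sigma$ is admissible in (2). So the right side of (9) has conditional mean at most $H+G-c_f=0$. The first cycle has no copy, and its gain is at most $G(\eta)-c_f\le0$.

Index the later cycles by the requests that open them. The absolute values of the right sides of (9) have an integrable sum, because $A(T)$ and the total holding time have finite means. We may therefore add the conditional bounds, and the expected total gain is at most zero. With (8), this yields

$$\mathbb E[\text{cost in }[0,T]]\ge r\eta T-o(T). \tag{10}$$

**Attainment.** Under $\pi_C$ the fetches are regeneration times. A cycle has $L\le A(\tilde\tau)+K(\eta)$ requests, and its mean length is $\mathbb EL/r$ by Wald's identity.

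If a request finds a copy with $a(\tau)>\eta$, then $u_C(\tau,0)=0$ and the copy is dropped. So a cycle consists of requests served at once from the copy, followed by one batch of size $K(\eta)$. Thus (9) holds with equality, and $\bar w=w$ at all queue lengths that occur.

By Lemma 3 the mean gain is zero. The mean cost of a cycle is therefore $\eta\,\mathbb EL$, and the renewal reward theorem gives the average cost $r\eta$.

**Shape of $\theta$.** Let $\mu\in[0,1]$ be the fraction of time for which $\pi_C$ holds a copy. Using $\pi_C$ at another price $C'$ gives $\theta(C')\le\theta(C)+\mu(C'-C)$. Since this holds for all $C$ and $C'$, the function $\theta$ is concave, nondecreasing and $1$-Lipschitz.

**Optimality in each state.** The argument for (9) also applies to the remainder of a cycle.

- From state (i), the best expected gain is $u_C(\tau,x)+G(\eta)-c_f$. Evicting at once gives $G(\eta)-c_f$.
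- From state (ii), it is $g_\eta(\tau)+u_C(\tau,0)+G(\eta)-c_f$.
- From state (iii), a best batch size is $\max\{q,K(\eta)\}$.

The policy $\pi_C$ attains each of these. Its actions are thus optimal for the relative costs in all these states, including transient ones.

**Theorem 1.** For $C=0$ we have $H(\eta,0)=\int g_\eta\,dU$, so (3) is (1). The policy of Theorem 1 collects every reward $g_\eta(T_i)$ and then one optimal batch. The same cycle computation shows that it attains (10). ∎

### C. Proof of Theorem 4

Write $g_C=g_{\eta(C)}$.

**Reduction to states (i).** Indexability is equivalent to the following property:

$$u_C(\tau,x)>0\ \text{ and }\ C'<C\quad\Longrightarrow\quad u_{C'}(\tau,x)>0. \tag{11}$$

This is the required monotonicity for states (i). A state (iii) is active exactly when $q\ge K(\eta(C))$ and $u_C(0,0)>0$. A state (ii) is active exactly when either

- $u_C(\tau,0)>0$, or
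- $a(\tau)>\eta(C)$, $K(\eta(C))=1$ and $u_C(0,0)>0$.

Since $\eta(\cdot)$ and $K(\cdot)$ are nondecreasing, (11) makes each of these conditions persist as $C$ decreases. This reduction holds for all costs of Section II and for both eviction conventions.

**Necessity.** Let $\tau>\tau^*$. For all small $C>0$ we have $\eta(C)<a(\tau)$. The copy then earns nothing, and evicting it is strictly optimal. If $u_C(\tau,x)>0$ at some other price, that price is larger and keeping is strictly optimal there. So it suffices to derive (6) from the assumption that $u_C(\tau,x)=0$ in all states with $\tau>\tau^*$.

Fix $\epsilon>0$, $0<y\le\epsilon$, and $x\ge0$ with $F(x)<1$. Start from age $\tau=\max\{x,\tau^*\}+\epsilon$. Keep the copy until the next request or for time $y$, whichever comes first. A request at elapsed time $t\in(x,x+y]$ finds an age of at most $\max\{t,\tau^*\}+2\epsilon$. This rule has nonpositive value, so

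$$\int_{(x,x+y]}g_C(\max\{t,\tau^*\}+2\epsilon)\,F(dt)\le C\int_x^{x+y}\bar F(t)\,dt.$$

The inequality is trivial if $F(x)=1$. By addition, it holds on every bounded interval $(x,x']$. Letting $\epsilon\downarrow0$ proves (6) on these intervals, and hence on all Borel sets.

**Sufficiency.** We use the following observation. If $\phi\ge0$ and $\phi(t)F(dt)\le c\,\bar F(t)\,dt$ on $(x,x+y]$, then

$$\mathbb E[\phi(X)\mathbf 1\{X\le x+y\}\mid X>x]\le c\,\mathbb E[\min(X-x,y)\mid X>x]. \tag{12}$$

Assume (6), and first let $\tau\ge\tau^*$. A request that ends an inter-request time of length $t$ finds an age of at least $\max\{t,\tau^*\}$. Its reward is thus at most $g_C(\max\{t,\tau^*\})$. Applying (12) with $c=C$ to each successive timer gives $u_C(\tau,x)=0$. This also holds for $C=0$.

For $\tau<\tau^*$ we may therefore restrict (2) to $\sigma\le\tau^*-\tau$, whatever the price. Let $s=\eta'(0+)$, which exists and is finite by Theorem 2. On $(0,\tau^*]$, condition (6) reads

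$$(\eta(C)-\eta(0))F(dt)\le C\bar F(t)\,dt.$$

Dividing by $C$ and letting $C\downarrow0$ gives

$$s\,F(dt)\le\bar F(t)\,dt\quad\text{on }(0,\tau^*]. \tag{13}$$

Up to time $\sigma$, the elapsed time is at most the age, which is at most $\tau^*$. So (12) and (13) give $s\,\mathbb E_xA(\sigma)\le\mathbb E_x\sigma$. At these ages $g_C=\eta(C)-a$, and the value of $\sigma$ is

$$\eta(C)\,\mathbb E_xA(\sigma)-\mathbb E_x\sum_{i:\,T_i\le\sigma}a(\tau+T_i)-C\,\mathbb E_x\sigma.$$

By concavity, the slope of $\eta(\cdot)$ is at most $s$. This value is therefore nonincreasing in $C$, and so is its supremum $u_C(\tau,x)$. This proves (11). ∎

### D. Proof of Corollary 5

**(a)** Here $F(dt)=h(t)\bar F(t)\,dt$, and $h>0$ because the mean is finite. Put $K^*=K(\eta(0))$. We first show that

$$s=\frac{\tau^*}{U(\tau^*)+K^*}. \tag{14}$$

Let $\Delta=\eta(C)-\eta(0)$. Using the eviction time $\tau^*$ and the batch size $K^*$ in (3) at price $C$ gives

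$$c_f\ge c_f+\Delta\,(U(\tau^*)+K^*)-C\tau^*.$$

This proves "$\le$" in (14).

Conversely, let $\sigma_C\le\tilde\tau(\eta(C))$ be the optimal eviction time of a fresh copy at price $C$. Using $\sigma_C$ and $K(\eta(C))$ in (3) at price $0$ gives

$$C\,\mathbb E\sigma_C\le\Delta\,\big[U(\tilde\tau(\eta(C)))+K(\eta(C))\big].$$

By right-continuity, the bracket tends to $U(\tau^*)+K^*$ as $C\downarrow0$.

Fix $t<\tau^*$ and let $C<h(\tau^*)(\eta(0)-a(t))$. From any state with age $\tau<t$, keeping the copy until the next request or until age $t$ has positive value. Hence $\sigma_C\ge t$. So $\liminf_{C\downarrow0}\mathbb E\sigma_C\ge\tau^*$, which proves (14).

Thus (7) says that $s\,h(0+)\le1$. Indexability implies this by (13). Conversely, if it holds, then for all $x>0$,

$$h(x)\big(\eta(C)-a(\max\{x,\tau^*\})\big)^+\le h(0+)\,\Delta\le h(0+)\,sC\le C.$$

This is (6).

**(b)** Put $\alpha=c_a\lambda$ and $c_0=\min\{c_f,c_w/r\}$. Under $\pi_C$, a request served from the copy requires that the copy was held throughout the preceding inter-request time. Any other request causes a fetch or a charge of at least $c_w/r$. Summing over a cycle and using Wald's identity gives

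$$\eta(C)\ge\mathbb E\min\{CX,c_0\}\quad\text{for every }\alpha.$$

Also, (1) gives $c_f\ge\frac12\eta(0)\,U\big(\eta(0)/(2\alpha)\big)$. Since $U$ is unbounded, $a(\tau^*)=\eta(0)\to0$ as $\alpha\to0$.

Suppose the content is indexable along a sequence $\alpha\to0$. Passing to the limit in (6) on bounded sets gives

$$\mathbb E\min\{CX,c_0\}\,F(dx)\le C\bar F(x)\,dx.$$

Divide by $C$ and let $C\downarrow0$ to obtain $F(dx)\le r\bar F(x)\,dx$. Both sides are probability measures, so they are equal. Hence $\bar F(x)=e^{-rx}$, a contradiction. ∎

### E. Proof of Theorem 6

The map $\eta\mapsto f_\eta(\tau)$ is $1$-Lipschitz, and so is $C\mapsto r\eta(C)$. Hence $rf_{\eta(C)}(\tau)-C$ is nonincreasing in $C$. By Lemma 3(b), property (11) holds, and the content is indexable. For continuous $a$, the same lemma gives the first formula for $W(\tau)$.

A state (iii) is passive exactly when $w(q)\le r\eta(C)$ or $H(\eta(C),C)=0$. By (3), the latter means $\eta(C)=\hat\eta$. This gives the first formula for $W_q$.

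Under free eviction, (5) can be written as

$$H(\eta,C)=\int_0^\infty\big(r(\eta-a(y))-C\big)^+dy=\sup_{t\ge0}\int_0^t\big(r(\eta-a(y))-C\big)\,dy. \tag{15}$$

A state (i) is passive exactly when $\eta(C)\le a(\tau)+C/r$. By (3), (15) and monotonicity in $\eta$, this is equivalent to

$$G\big(a(\tau)+C/r\big)+r\int_0^\tau(a(\tau)-a(t))\,dt\ge c_f.$$

(If $a(\tau)+C/r>c_f$, both conditions hold.) Applying $G^{-1}$ gives the explicit form of $W(\tau)$.

Similarly, $\eta(C)\ge\eta_q$ is equivalent to $H(\eta_q,C)\le c_f-G(\eta_q)$. Substituting the last expression in (15) and solving for $C$ gives $W_q$. ∎

### F. Proof of Theorem 7

We need a maximal inequality that makes no assumption on mixing.

**Lemma 9.** *Let $Y_j$ be finitely many independent right-continuous $\{0,1\}$-valued processes on $[0,D)$, and let $Y=\sum_jY_j$. Suppose that each $\mathbb EY_j(t)$ is constant in $t$, that $\mathbb EY(t)\le M$, and that the expected total number of jumps is at most $\Lambda$. Then*

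$$\Big\|\sup_t|Y(t)-\mathbb EY(t)|\Big\|_2\le\sqrt M+17\sqrt\Lambda.$$

*Proof.* By independence, $\|Y(0)-\mathbb EY(0)\|_2\le\sqrt M$.

The processes $Y_j(t)-Y_j(0)$ are independent and centered. Let $\varepsilon_j$ be independent uniform signs. Subtracting an independent copy and applying Jensen's inequality gives the symmetrization bound

$$\Big\|\sup_t|Y(t)-Y(0)|\Big\|_2\le2\,\Big\|\sup_t\Big|\sum_j\varepsilon_j\big(Y_j(t)-Y_j(0)\big)\Big|\Big\|_2.$$

Condition on the paths and list their $L$ jumps in time order. Let $S_k$ be the sum of the first $k$ jumps, each multiplied by the sign $\varepsilon_j$ of its process. The jumps of one process alternate in direction. So for $i<k$, the difference $S_k-S_i$ is a sum of at most $k-i$ independent signs, and its fourth moment is at most $3(k-i)^2$.

Each set $\{1,\dots,k\}$ is a union of dyadic blocks, with at most one of each length $2^\ell\le L$. There are at most $L/2^\ell$ blocks of length $2^\ell$. Bounding the largest fourth power at each length by the sum of all of them gives

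$$\Big\|\max_k|S_k|\Big\|_4\le\sum_{\ell:\,2^\ell\le L}(3L2^\ell)^{1/4}\le\frac{3^{1/4}\sqrt L}{1-2^{-1/4}}\le8.5\sqrt L.$$

The same bound holds for the $2$-norm. Squaring and averaging over the paths finishes the proof. ∎

**Lower bound.** Apply (10) to each content, treating the requests for the other contents as independent randomization. A feasible policy would pay at most $CMT$ in holding costs during $[0,T]$. So its average cost is at least $\sum_n\theta_n(C)-CM$ for every $C$. Hence $J^*\ge V(M)$.

**The shadows.** Under $\pi_C$, the state just after each request is a Markov chain. It regenerates at fetches with finite mean cycle length, so it has a stationary law.

Draw the state after the last request before time $0$ from this law, independently of the requests, and run $\pi_C$ from there. By Palm inversion the resulting process is stationary in time. Indeed, inversion biases only the length of the interval covering $0$, and that length is independent of the state at its start.

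The shadows are therefore stationary and mutually independent. Put $\mu_n=\mathbb EO_n(t)$, and let $\nu_n$ be the mean fetching rate of shadow $n$. By the choice of prices, and because $\theta_n\le r_n\hat\eta_n$,

$$\sum_n\mu_n\le M,\qquad\sum_nc_f^n\nu_n\le\hat V. \tag{16}$$

Let $J_0$ be the total average cost of the shadows without holding costs. At a common price $C$, this cost is

$$\sum_n\theta_n(C)-Cm(C)\le V(M)+C(M-m(C)).$$

If all prices are $0$, then $J_0\le V(M)$. Otherwise, averaging over the two prices gives

$$J_0\le V(M)+(1-\rho)(M-m(C_2))(C_2-C_1)\le V(M)+\hat V/\sqrt M. \tag{17}$$

**Feasibility.** A following content satisfies two invariants:

- Its queue is no longer than that of its shadow.
- It holds a copy exactly when its shadow does, and its copy is no older.

Rule 4 establishes both invariants, and rule 1 preserves them. So rule 1 can always be carried out. By monotonicity of $a$ and $w$, each request handled under it costs no more than it does in the shadow.

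By rule 2, every real copy belongs to one of the $M$ highest-marked contents with $O_n(t)=1$. Hence the policy is feasible.

**Cost of a suspension.** A shadow that holds a copy has an empty queue, so a suspension starts with an empty real queue.

Under rule 3, a full batch of size $K=K_n(\hat\eta_n)$ costs $c_f^n+B_n(K)=K\hat\eta_n$, including its charges. Each request of an unfinished batch is charged at most $w_n(K-1)/r_n\le\hat\eta_n$. Rule 4 costs $c_f^n$.

A suspension therefore adds at most $\hat\eta_nR_n+c_f^n$, where $R_n$ is the number of requests for content $n$ in the frame in which the suspension starts. At most one suspension of a given content starts in each frame.

**Probability of a suspension.** Fix a frame. A suspension of content $n$ can start in it only if $O_n(t)=1$ at some time in the frame. This has probability at most $\mu_n+\nu_nD$. It also requires the event

$$\mathcal E_n=\Big\{\sup_{t\text{ in the frame}}\ \sum_{j\ne n}O_j(t)\mathbf 1\{\xi_j>\xi_n\}\ge M\Big\},$$

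which is independent of the requests and the shadow of content $n$.

Given $\xi_n=z$, apply Lemma 9 to $Y_j=O_j\mathbf 1\{\xi_j>z\}$ for $j\ne n$. Their total mean is at most $(1-z)M$. Upward jumps occur only at fetches, and by stationarity downward jumps have the same rate as upward ones. By (16), the expected number of jumps is at most

$$2D\sum_j\nu_j\le2D\hat V/c_{\min}=\kappa M.$$

The norm in Lemma 9 is thus at most $bM$, where $b=18\sqrt{\kappa/M}$. The event $\mathcal E_n$ requires a deviation of at least $zM$, so Chebyshev's inequality gives

$$\mathbb P(\mathcal E_n)\le\int_0^1\min\{1,b^2/z^2\}\,dz\le2b.$$

**Total cost.** The initial fetches do not affect the average cost. By the independence of $\mathcal E_n$ and by (16),

$$J(\pi)-J_0\le\frac{2b}D\sum_n\big[\hat\eta_nr_nD+c_f^n(\mu_n+\nu_nD)\big]\le2b\Big(2\hat V+\frac{c_{\max}M}D\Big)=8b\hat V.$$

Since $8b=144\sqrt{\kappa/M}$ and $\kappa\ge1$, adding (17) proves the theorem. ∎

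### G. Proof of Proposition 8

Let the hazard rate be $1$ on $[0,\ln3)$ and $1/2$ afterwards. Each of these two ranges contributes $2/3$ to $\int\bar F$. So $r=3/4$, and in steady state the time since the last request is below $\ln3$ with probability $1/2$.

Take $c_f=1$, $w(q)=q$ and $a(\tau)=\alpha\tau$, where $\alpha=1/(64\sqrt M)$. Then $\hat\eta=1$ and $\hat V=3M/2$.

**The relaxed bound.** Consider the policy that never waits, fetches only when it has no copy, and keeps the copy for time $\ln3$ after each request. It holds a copy half of the time and fetches at rate $1/4$.

The run of consecutive hits ending at a given request has mean length at most $\sum_{j\ge1}(2/3)^j=2$. Each hit adds at most $\ln3$ to the age. So the ageing cost per unit time is at most $2r\alpha\ln3\le2\alpha$.

Hence $\theta(C)\le1/4+2\alpha+C/2$ for all $C$, and

$$V(M)\le M/2+\sqrt M/16.$$

**Feasible policies.** A request that finds no copy causes a fetch, or an expected waiting cost of at least $4/3$ before the next request. By (8) the end effects are negligible, so the average cost is at least the rate of such requests.

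At any time, the number $S$ of contents whose current hazard rate is $1$ is $\mathrm{Binomial}(2M,1/2)$. The intensity of requests for cached contents is at most the sum of the $M$ largest hazard rates, which is $M-\frac12(M-S)^+$. Moreover,

$$\mathbb E(M-S)^+=\frac M2\binom{2M}M4^{-M}\ge\frac{\sqrt M}4.$$

The total request rate is $3M/2$, so $J^*\ge M/2+\sqrt M/8$. Therefore

$$J^*-V(M)\ge\frac{\sqrt M}{16}=\frac{\hat V}{24\sqrt M}.\qquad∎$$
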